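# Adaptively Constrained and Preconditioned Stochastic Gradient Method: A Necessary and Sufficient Condition for Convergence

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider the preconditioned stochastic gradient method (PSGM) for least squares approximation when its soft constraints are chosen from past data, with weights of any size. We determine exactly which families of constraints allow this under the step size conditions of the scalar method. They are the families obtained by reweighting one finite list of linear constraints. For these families we prove almost sure and $L^p$ convergence with no bound on the condition number of the preconditioner, and a mean-square rate within a logarithmic factor of the rate for a constant preconditioner. For every other family, both the convergence guarantee and the rate fail, even with bounded, independent and identically distributed samples. Examples show that the hypotheses are sharp.

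## I. INTRODUCTION

Channel equalizers and camera response functions are often estimated by fitting a linear combination of basis functions to a stream of samples. Jiang, Huang, Wilford and Yu [1] observed that a soft constraint on the updates, such as a roughness penalty, acts as a preconditioner $B+\gamma C$. Here $B$ approximates the autocorrelation matrix $A$, the matrix $C$ describes the constraint, and $\gamma$ is its weight.

Their main result [1, Theorem 2] is that the resulting PSGM converges in mean square to the best approximation. It requires constant $B$, $C$ and $\gamma$, the inequality $x^TB^{-1}Ax>0$ for $x\ne0$, and a small $\gamma$. The steps must be small, with $\sum\mu_k=\infty$ and $\sum\mu_k^2<\infty$, and the sample sets must be independent and identically distributed (i.i.d.) with finite variances.

A useful constraint, however, depends on the data. One would like to smooth heavily where samples have been scarce and lightly elsewhere. The preconditioner then becomes random, need not converge, and can be arbitrarily ill-conditioned. It can also react to the noise and amplify it. This paper determines when such amplification is impossible.

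### A. Main contributions of this paper

Say that a family of constraint matrices has a *finite dictionary* if all its members have the form $D^TWD$, with one fixed matrix $D$ and a nonnegative diagonal $W$.

First, we extend [1, Theorem 2] to every adaptive choice from such a family (Theorem 1). Convergence holds almost surely and in $L^p$. With $p$ noise moments, $p>1$, it suffices that $\sum\mu_k^p<\infty$. With an exponential moment, $\mu_k\log k\to0$ suffices. The only lower bound on the gains is that their total is infinite in each fixed direction.

Secondly, for $\mu_k=k^{-\alpha}$, $0<\alpha<1$, we obtain the mean-square error $O(k^{-\alpha}\log k)$ (Theorem 2). The condition number may grow like $k^\nu$ for any $\nu<1-\alpha$. No argument based on eigenvalue bounds alone can give better than $k^{\nu-\alpha}$ (Proposition 1), which does not even tend to zero when $\nu\ge\alpha$.

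Finally, our main result (Theorem 3) shows that a finite dictionary is *necessary*, both for the convergence guarantee and for the rate. This holds for arbitrary families and for each individual problem with bounded nondegenerate noise.

### B. Related work

For a constant positive definite preconditioner, the restrictions in [1] can be relaxed by known results. Mean-square convergence needs only $\mu_k\to0$ and $\sum\mu_k=\infty$ [2]. The condition $\mu_k\log k\to0$ for light-tailed noise is classical [3]. The trade-off between moments and step sizes for scalar gains was studied by Li [4] and recently by Nguyen et al. [5], who obtain almost sure convergence for $\mu_k\asymp k^{-\alpha}$, $1/p<\alpha\le1$, and show that the threshold is sharp.

The general results we know for adaptive preconditioners rest on eigenvalue bounds. Sunehag et al. [6] bound the spectrum above and below. The closest results are those of Leluc and Portier [7] and of Godichon-Baggioni and Tarrago [8]. For bounded gain matrices $\Psi_k$, almost sure convergence is proved in [7] when $\sum\mu_k^2<\infty$ and $\sum\mu_k\lambda_{\min}(\Psi_k)=\infty$. In [8], steps $k^{-\alpha}$ with $\alpha\le1/2$ are admitted provided $\lambda_{\min}(\Psi_k)\ge ck^{-\nu}$ with $\nu<\alpha$. The rate $k^{-\alpha}$ is recovered there when small eigenvalues are sufficiently improbable. These papers also treat nonquadratic objectives, which we do not. For least squares, we pass these barriers and identify the families for which the scalar theory survives intact.

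Several of our tools come from elsewhere. Lemma 2 is a dual form of the boundedness theorem for successive projections of Aharoni, Duchet and Wajnryb [9] and Meshulam [10]. Güntürk and Thao [11] proved a closely related finite length theorem, and [12] contains recent extensions of [10]. We measure the noise as in the Kulkarni–Horn condition [13]. Finitely generated cones of weight matrices were used by Forsgren and Sporre [14] to bound weighted least squares solutions, and the Cauchy–Binet argument in Lemma 1 is standard in that subject. Lemma 6 uses the usual change of measure for large deviation lower bounds.

### C. Organization of the paper

Section II defines the method, and Section III discusses families of constraints. Section IV contains the convergence analysis, and Section V the examples of sharpness. Proofs are collected in the Appendix.

## II. PROBLEM FORMULATION

### A. Best approximation

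Let $\phi(x)\in\mathbb R^M$ be the vector of basis functions, $X$ the random input and $f$ the unknown function. Put $A=E\,\phi(X)\phi(X)^T$ and $b=E\,\phi(X)f(X)$, and assume that $A$ is positive definite. The coefficient vector of the best approximation is $\hat u=A^{-1}b$. The $k$th sample set supplies empirical averages
$$A_k=A+\Omega_k,\qquad b^k=b+\theta^k .$$

Let $(\mathcal F_k)$ be a filtration to which $(\theta^k,\Omega_k)$ is adapted, and write $E_k=E(\cdot\mid\mathcal F_k)$. A sequence is *predictable* if its $k$th term is $\mathcal F_{k-1}$-measurable. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The letters $c$ and $K$ denote positive constants that may change from line to line.

### B. Adaptive PSGM

Starting from an $\mathcal F_0$-measurable $u^0$, we iterate
$$u^k=u^{k-1}+\mu_k\Psi_k(b^k-A_ku^{k-1}). \tag{1}$$
The steps $\mu_k>0$ are deterministic. The matrices $\Psi_k$ are predictable, symmetric and positive semidefinite.

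In the case of main interest, a positive definite $B$ and a nonempty set $\mathcal C$ of positive semidefinite matrices are given, and
$$\Psi_k=(B+\gamma_kC_k)^{-1},\qquad \gamma_k\ge0,\quad C_k\in\mathcal C. \tag{2}$$
We call a predictable choice of $(\gamma_k,C_k)$ a *rule*. The theorem of [1] concerns constant rules. Every rule has $\|\Psi_k\|\le\|B^{-1}\|$.

Large weights can stop the iteration, so some lower bound on the gains is needed. Ours is
$$\sum_k\mu_k\,x^T\Psi_kx=\infty\quad\text{for all }x\neq0. \tag{3}$$
It is weaker than the customary condition
$$\sum_k\mu_k\lambda_{\min}(\Psi_k)=\infty . \tag{4}$$
For example, (3) can hold when every $\Psi_k$ is singular, as happens with changing hard constraints.

## III. FAMILIES OF CONSTRAINTS

### A. Finite dictionaries

A set of positive semidefinite matrices has a *finite dictionary* if there are unit vectors $v_1,\dots,v_J$ such that each member equals $\sum_jw_jv_jv_j^T$ for some $w_j\ge0$. This is the form $D^TWD$ used above.

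A single matrix has a finite dictionary, formed by its eigenvectors. The property is preserved by finite unions, by nonnegative linear combinations, and by a fixed congruence $C\mapsto TCT^T$. It is also preserved by closure, since finitely generated cones are closed. The next lemma passes from constraints to preconditioners.

**Lemma 1.**

*If a set of positive definite matrices has a finite dictionary, so does the set of their inverses. Consequently, $\mathcal C$ has a finite dictionary if and only if*
$$\mathcal P=\{(B+\gamma C)^{-1}:\gamma\ge0,\ C\in\mathcal C\}$$
*has one.*

### B. Look-up tables

For look-up tables, [1] uses $C=D^TD$ with $D$ a difference operator. Giving each difference its own adaptive weight produces a family with a finite dictionary. One may also add an arbitrary nonnegative diagonal matrix.

More generally, the symmetric matrices with $C_{ii}\ge\sum_{j\ne i}|C_{ij}|$ for all $i$ have a finite dictionary. It consists of the coordinate vectors and their normalized pairwise sums and differences. We call these matrices diagonally dominant.

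### C. Polynomial approximation

A penalty on the derivative at a point $z$ has the matrix $\phi'(z)\phi'(z)^T$. If the points come from a fixed finite grid, there is a finite dictionary. If they range over an interval and $\phi$ spans the polynomials of degree less than $M$, with $M\ge3$, there is none. Indeed, a nonzero matrix $aa^T$ can be represented only when $a$ is parallel to a dictionary vector.

The obstruction can be less visible. The closure of the family
$$\begin{bmatrix}1&t\\t&2t^2\end{bmatrix},\qquad 0<t\le1,$$
contains just one singular matrix. Yet the family has no finite dictionary, since one would force $|C_{12}|\le KC_{22}$.

## IV. CONVERGENCE ANALYSIS

### A. Error recursion

Define
$$e^k=A^{1/2}(u^k-\hat u),\quad H_k=\mu_kA^{1/2}\Psi_kA^{1/2},\quad \xi_k=A^{-1/2}(\theta^k-\Omega_ku^{k-1}).$$
Then $|e^k|^2$ is the excess approximation error, and (1) becomes
$$e^k=(I-H_k)e^{k-1}+H_k\xi_k. \tag{5}$$
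Write $\Pi_{n,m}=(I-H_n)\cdots(I-H_{m+1})$, with $\Pi_{n,n}=I$, and $S_n=1+\max_{k\le n}|e^k|$.

### B. Assumptions

Let $\zeta_k=|\theta^k|+\|\Omega_k\|$. In place of independence we assume that the conditional bias vanishes:

- $(\mathrm A_0)$ $\ |E_{k-1}\theta^k|+\|E_{k-1}\Omega_k\|\le\beta_k$ for a deterministic sequence $\beta_k\to0$.

We add one of the following, where $1<p<\infty$ and $\sigma$ is a constant:

- $(\mathrm A_p)$ $\ E|u^0|^p<\infty$, $\ E_{k-1}\zeta_k^p\le\sigma$, and $\sum\mu_k^p<\infty$.
- $(\mathrm A_\infty)$ $\ u^0$ has all moments, $\ E_{k-1}\exp(\zeta_k/\sigma)\le2$, and $\mu_k\log k\to0$.

For a constant $c_0$ depending on $A$ and $\hat u$,
$$|\xi_k|\le c_0\zeta_k(1+|e^{k-1}|),\qquad |E_{k-1}\xi_k|\le c_0\beta_k(1+|e^{k-1}|). \tag{6}$$

The negative results are proved in a much narrower setting. Call the problem *regular* if $u^0$ is deterministic, the pairs $(\theta^k,\Omega_k)$ are bounded, centered, i.i.d. and generate the filtration, and
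$$\operatorname{Cov}(\theta^1-\Omega_1u)\succeq cI\quad\text{for some $c>0$ and all }u.$$
An example is given in Section V-A.

### C. Pathwise analysis

In this subsection and the next, *$\Psi_k$ takes values in a fixed bounded set with a finite dictionary*. The form (2) is not required. There are then unit vectors $v_1,\dots,v_J$ and a constant $d$ such that
$$H_k=\sum_{j=1}^Jg_{kj}v_jv_j^T,\qquad g_{kj}\ge0,\qquad \sum_jg_{kj}=\operatorname{tr}H_k\le h_k:=d\mu_k. \tag{7}$$
We take the weight vector of least norm. It is a Borel function of $H_k$ and hence predictable. Fix $m_0$ such that $h_k\le1$ for $k>m_0$.

The first fact is that noiseless trajectories have finite length.

**Lemma 2.**

*There is $K_0$, depending only on $v_1,\dots,v_J$, with the following property. If $g_{kj}\ge0$, $\sum_jg_{kj}\le1$ and $x^k=(I-\sum_jg_{kj}v_jv_j^T)x^{k-1}$, then*
$$\sum_k\sum_jg_{kj}|v_j^Tx^{k-1}|\le K_0|x^0|. \tag{8}$$
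*In particular $x^k$ converges, and its limit is orthogonal to each $v_j$ with $\sum_kg_{kj}=\infty$.*

This reduces the effect of the noise to $J$ scalar sums. Put $\eta_{kj}=v_j^T\xi_k/S_{k-1}$ and, for $m<n\le\infty$,
$$\Delta_{m,n}=\max_j\ \sup_{\mathcal I}\ \frac{\big|\sum_{k\in\mathcal I}g_{kj}\eta_{kj}\big|}{1+\sum_{k\in\mathcal I}g_{kj}}, \tag{9}$$
where $\mathcal I$ runs over the finite intervals of integers in $(m,n]$.

**Lemma 3.**

*With $K_1=K_0+J(K_0+2)/2$, for all $n>m\ge m_0$,*
$$|e^n-\Pi_{n,m}e^m|\le K_1S_{n-1}\Delta_{m,n}. \tag{10}$$

The scalar sums are small however the weights are chosen.

**Lemma 4.**

*Assume $(\mathrm A_0)$ and either $(\mathrm A_p)$ or $(\mathrm A_\infty)$, and let $0<\tau\le1$.*

*1) There are deterministic $\varepsilon_m\downarrow0$ with $\Pr(\Delta_{m,\infty}>\tau\mid\mathcal F_m)\le\varepsilon_m$.*

*2) Under $(\mathrm A_\infty)$, if $\beta_k=0$ and $\mu_k$ is nonincreasing, then, with $c$ independent of $\tau,m,n$,*
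$$\Pr(\Delta_{m,n}>\tau)\le2Jn\exp(-c\tau^2/\mu_m). \tag{11}$$

### D. Convergence and rate

**Theorem 1.**

*Let $\Psi_k$ be predictable, with values in a bounded set that has a finite dictionary.*

*1) Assume $(\mathrm A_0)$ and $(\mathrm A_p)$. Then $u^k$ converges almost surely and in $L^p$ to a limit $u^\infty$. The residual $r=b-Au^\infty$ satisfies*
$$\sum_k\mu_k\,r^T\Psi_kr<\infty\quad\text{almost surely}. \tag{12}$$
*In particular, $u^\infty=\hat u$ almost surely on the event (3).*

*2) Under $(\mathrm A_0)$ and $(\mathrm A_\infty)$, the same holds for every finite $p$.*

*3) Suppose that the $\Psi_k$ are deterministic and satisfy (3), and that $\beta_k=0$, $E|u^0|^2<\infty$ and $E_{k-1}\zeta_k^2\le\sigma$. Then $\mu_k\to0$ suffices for $E|e^k|^2\to0$.*

Taking $p=2$, $\beta_k=0$ and constant $\Psi_k$ in part 1 gives [1, Theorem 2], without its conditions on $B^{-1}A$, on $\gamma$ and on the size of the steps. Part 3 contains the classical refinement for constant preconditioners.

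For a rate we need a quantitative form of (3). We assume that, for some deterministic $n_0$, almost surely
$$\sum_{n/2<k\le n}\lambda_{\min}(H_k)\ge\log n\qquad(n\ge n_0). \tag{13}$$
For $\mu_k\asymp k^{-\alpha}$, this holds whenever $\lambda_{\min}(\Psi_k)\ge ck^{-\nu}$ with $\nu<1-\alpha$.

**Theorem 2.**

*In part 2 of Theorem 1, let $\beta_k=0$ and $\mu_k=\mu_1k^{-\alpha}$ with $0<\alpha<1$, and assume (13). Then*
$$E|e^k|^2=O(\mu_k\log k),\qquad |e^k|^2=O(\mu_k\log k)\ \text{ almost surely}.$$

### E. Necessity of a finite dictionary

We return to (2), now with an arbitrary family $\mathcal C$. Let $\mathcal G=A^{1/2}\mathcal PA^{1/2}$, so that $H_k=\mu_kG_k$ with $G_k\in\mathcal G$. Call a subspace $V$, with orthogonal projection $P$, *admissible* for $\mathcal G$ if there is $\chi<\infty$ such that
$$|Gx|\le\chi|PGx|\quad\text{for all }G\in\mathcal G,\ x\in V. \tag{14}$$

**Lemma 5.**

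*Suppose that $\mathcal C$ has no finite dictionary.*

*1) Some $G_*$ in the closure of $\mathcal G$ has a kernel $V$ that is not admissible.*

*2) For this $V$ and every $L>0$ there are $G^{(i)}\in\mathcal G$, $t_i>0$ and $y_i\in V^\perp$ with $|y_i|\le1$, $i=1,\dots,R$, such that the points*
$$x_0=0,\qquad x_i=P\exp(-t_iG^{(i)})(x_{i-1}+y_i) \tag{15}$$
*satisfy $|x_i|\le L$ for $i<R$ and $|x_R|>L$.*

The path (15) works like a ratchet. The matrix $G_*$ freezes the component of the error in $V$, while the other component fluctuates. When a favorable fluctuation $\delta y_i$ occurs, $G^{(i)}$ transfers part of it into $V$, where it is frozen again. Fluctuations of size $\delta$ thus build up an error of size $L\delta$. It is essential below that $c_1$ does not depend on $L$.

**Lemma 6.**

*Let the problem be regular, and suppose that $\mathcal C$ has no finite dictionary. There are $L_0\ge1$ and $c_1>0$ such that the following holds for each fixed $L\ge L_0$. Let $\mu\to0$, let $\delta=\delta(\mu)\le1/L$ satisfy $\delta^2/\mu\to\infty$, and put*
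$$n=\big\lceil\mu^{-1}\log^2(1/\mu)\exp(c_1\delta^2/\mu)\big\rceil. \tag{16}$$
*For each $\mu$, suppose that the iteration has reached a deterministic time $m$ with $E|e^m|^2=O(\mu)$, and that $\mu/2\le\mu_k\le\mu$ for $m<k\le m+n$. Then the rule can be continued so that*
$$\Pr(|e^{m+n}|\ge L\delta/2)\to1 .$$

We can now state the main result.

**Theorem 3.**

*Fix a positive definite $B$, a nonempty set $\mathcal C$ of positive semidefinite matrices, a regular problem, and $\alpha\in(0,1)$. For the iteration (1)–(2), the following are equivalent.*

*(i) $\mathcal C$ has a finite dictionary.*

*(ii) For all steps with $\mu_k\log k\to0$ and all rules satisfying (3), $u^k\to\hat u$ almost surely and in mean square.*

*(iii) For all nonincreasing steps with $\mu_k\log k\to0$ and all rules satisfying (4), $u^k\to\hat u$ in probability.*

*(iv) For $\mu_k=k^{-\alpha}$ and all rules satisfying (13), $E|e^k|^2=O(\mu_k\log k)$.*

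The criterion (i) involves neither $A$, nor $B$, nor the distribution of the samples. The rules that violate (iii) and (iv) use knowledge of the problem. They exclude a guarantee valid for all rules, but do not show that any particular practical rule diverges.

## V. EXAMPLES

The examples in this section are analytical.

### A. Camera response function

As in the first experiment of [1], let $f(x)=x^{1/5.5}$ and let $\phi$ span the polynomials of degree less than $M$. Let $u^0$ be fixed, let $X$ have any density on $[0,1]$, and use $N$ fresh independent samples per step. This problem is regular.

Indeed, for a unit vector $a$ and any $u$, the variance of $a^T(\theta^1-\Omega_1u)$ is at least $1/N$ times the squared $L^2$ distance, under the law of $X$, from $(a^T\phi)f$ to the polynomials of degree at most $2M-2$. This distance is continuous in $a$. It is positive because $f$ does not agree with a rational function on a set of positive measure.

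Hence, for $M\ge3$, derivative constraints placed adaptively on a fixed grid have properties (ii)–(iv). Constraints placed freely in an interval have none of them.

### B. Unrestricted rank-one constraints

**Proposition 1.**

*Let the problem be regular and $M\ge2$. In (2), take $C_k=a_ka_k^T$, where $a_k$ is a unit vector parallel to $A(u^{k-1}-\hat u)$.*

*1) If $\mu_k\to0$ and $\sum\mu_k^2=\infty$, there are deterministic $\gamma_k$ for which (4) holds and $E|e^k|^2\to\infty$.*

*2) If $\mu_k=k^{-\alpha}$ and $\gamma_k=k^\nu$, with $\alpha>0$ and $0\le\nu<1-\alpha$, then $E|e^k|^2\ge ck^{\nu-\alpha}$ for large $k$.*

For instance, take $\mu_k=k^{-1/3}$, $\gamma_k=k^{1/2}$ and $\|C_k\|\le1$. With a finite dictionary, every choice of the $C_k$ gives error $O(k^{-1/3}\log k)$. Without one, the error can be at least $ck^{1/6}$. The gap persists for square-summable steps: $\alpha=0.6$ and $\nu=0.3$ give $k^{-0.6}\log k$ against $k^{-0.3}$.

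### C. Sharpness of the remaining conditions

**Proposition 2.**

*In parts 1–3, let $M=1$, $A=B=1$, $\mathcal C=\{1\}$, $1\ge\mu_k\to0$ and $\sum\mu_k=\infty$.*

*1) If $\sum\mu_k^p=\infty$, there are independent centered noises with bounded $p$th moments, and a rule satisfying (4), for which $u^k$ does not tend to $\hat u$ in probability.*

*2) If $\mu_k$ is nonincreasing and $\mu_k\log k\not\to0$, the same happens for some i.i.d. noise with an exponential moment.*

*3) For a regular problem and $\mu_k=k^{-\alpha}$, $0<\alpha<1$, some rule satisfying (13) has $\limsup E|e^k|^2/(\mu_k\log k)>0$.*

*4) In any dimension, let $H_k$ in (7) be deterministic, with $h_k<1$ and $\beta_k=0$. If (3) fails, then $Eu^k\not\to\hat u$ for some $u^0$.*

## VI. CONCLUSION

The soft constraints of the PSGM can be adapted freely, under the step size conditions of the scalar method, exactly when they come from a finite dictionary. Ill-conditioning of the preconditioner then costs at most a logarithmic factor in the mean-square rate, under the hypotheses of Theorem 2. Our constants depend on the dictionary and may be exponentially large in $M$. Preconditioners that depend on the current sample set are not covered.

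## APPENDIX

**Proof of Lemma 1.**
Let $Q=\sum_jw_jv_jv_j^T$ be positive definite. By the Cauchy–Binet formula,
$$\det(Q)\,x^TQ^{-1}x=\det(Q+xx^T)-\det Q=\sum_{|\mathcal J|=M-1}\Big(\prod_{j\in\mathcal J}w_j\Big)\det[v_{\mathcal J},x]^2 ,$$
where $v_{\mathcal J}$ has the columns $v_j$, $j\in\mathcal J$. The finitely many linear forms $x\mapsto\det[v_{\mathcal J},x]$ do not depend on the weights. The nonzero ones give a dictionary for the inverses.

The second assertion follows because $B+\gamma C$ is a nonnegative combination of $B$ and $C$, and $C=\lim_{\gamma\to\infty}(B+\gamma C)/\gamma$. ∎

**Proof of Lemma 2.**
Call any intersection of hyperplanes $v_j^\perp$ a flat, including $\mathbb R^M$ itself. Let $P_F$ be the orthogonal projection onto a flat $F$, and put $Q_j=I-v_jv_j^T$. Whenever $P_Fv_j\ne0$, the unit vector $a=P_Fv_j/|P_Fv_j|$ has $|Q_ja|<1$. Let $\kappa<1$ be the largest of these finitely many numbers. Define $\rho_M=0$, $\rho_{i-1}=(1+\rho_i)/(1-\kappa)$, and
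$$\mathcal K=\{y:\ |P_Fy|^2+\rho_{\dim F}^2\le\rho_0^2\ \text{ for all flats }F\}.$$
This compact set contains $0$ and lies in the ball of radius $\rho_0$.

We claim that $y'=Q_jy+sv_j\in\mathcal K$ whenever $y\in\mathcal K$ and $|s|\le1$. Let $F$ be a flat of dimension $i$. If $F\subset v_j^\perp$, then $P_Fy'=P_Fy$. Otherwise $F$ is the orthogonal sum of the flat $F'=F\cap v_j^\perp$ and the line through $a$, and $P_{F'}y'=P_{F'}y$.

Put $t=(\rho_0^2-|P_{F'}y|^2)^{1/2}$. Then $t\ge\rho_{i-1}$ and $|y-P_{F'}y|\le t$. Since $Q_ja\perp F'$,
$$|a^Ty'|\le\kappa t+1\le t-\rho_i .$$
Therefore $|P_Fy'|^2\le\rho_0^2-t^2+(t-\rho_i)^2\le\rho_0^2-\rho_i^2$, which proves the claim.

Let $\psi(x)=\max_{y\in\mathcal K}x^Ty$. This function is convex, and $0\le\psi(x)\le\rho_0|x|$. The claim gives $\psi(Q_jx)+|v_j^Tx|\le\psi(x)$. Since $x^k$ is the convex combination $(1-\sum_jg_{kj})x^{k-1}+\sum_jg_{kj}Q_jx^{k-1}$,
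$$\psi(x^k)\le\psi(x^{k-1})-\sum_jg_{kj}|v_j^Tx^{k-1}|.$$
Summation gives (8) with $K_0=\rho_0$. The left side of (8) dominates $\sum_k|x^k-x^{k-1}|$, and the last assertions follow. ∎

**Proof of Lemma 3.**
Fix a unit vector $y$ and put $y_k=\Pi_{n,k}^Ty$. Then $y_n=y$, $y_{k-1}=(I-H_k)y_k$ and $|y_k|\le1$. Lemma 2, applied in reversed time, gives
$$\sum_{m<k\le n}|y_k-y_{k-1}|\le\sum_{m<k\le n}\sum_jg_{kj}|v_j^Ty_k|\le K_0 .$$
By (5),
$$y^T(e^n-\Pi_{n,m}e^m)=\sum_j\sum_{m<k\le n}a_{kj}g_{kj}\eta_{kj},\qquad a_{kj}=S_{k-1}v_j^Ty_k .$$

Fix $j$ and extend $a_{kj}$ by zero outside $(m,n]$. As $S_k$ is nondecreasing, this sequence has total variation at most $(K_0+2)S_{n-1}$. Write
$$a_{kj}=\int_0^\infty\big(\mathbf 1\{a_{kj}>t\}-\mathbf 1\{a_{kj}<-t\}\big)\,dt .$$
Split both level sets into maximal intervals and apply (9) to each. The number of intervals, integrated over $t$, is half the total variation. Thus
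$$\Big|\sum_ka_{kj}g_{kj}\eta_{kj}\Big|\le\Delta_{m,n}\Big(\tfrac12(K_0+2)S_{n-1}+\sum_kg_{kj}|a_{kj}|\Big).$$
Summing over $j$ and maximizing over $y$ proves (10). ∎

**Proof of Lemma 4.**
It is enough to consider $m$ so large that $c_0\beta_k\le\tau/2$ for $k>m$. Fix $j$ and a sign, and write $g_k=g_{kj}$ and $X_k=g_k(\pm\eta_{kj}-\tau)$. By (6),
$$E_{k-1}X_k\le-g_k\tau/2,\qquad |X_k|\le g_k(1+c_0\zeta_k).$$
If $\Delta_{m,n}>\tau$, then for one of the $2J$ choices of index and sign, the sum of the $X_k$ over some interval in $(m,n]$ exceeds $\tau$.

*Case $(\mathrm A_p)$.* Use the Lindley recursion $Q_m=0$, $Q_k=(Q_{k-1}+X_k)_+$. Then $Q_k$ dominates every interval sum ending at $k$. For $q\ge0$ and real $x$,
$$(q+x)_+^p\le q^p+pq^{p-1}x+K|x|^p+Kq^{p-2}x^2,$$
where the last term is omitted if $p\le2$. This follows from Hölder continuity of the derivative for $p\le2$, and from Taylor's formula for $p>2$. Hence
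$$E_{k-1}Q_k^p-Q_{k-1}^p\le-\tfrac{p\tau}2g_kQ_{k-1}^{p-1}+Kg_k^p+Kg_k^2Q_{k-1}^{p-2}.$$
The last term, when present, is absorbed by the first unless $Q_{k-1}\le2Kg_k/(p\tau)$. So the right side is always at most $K_\tau h_k^p$, for a constant $K_\tau$.

Thus $Q_k^p+K_\tau\sum_{i>k}h_i^p$ is a nonnegative supermartingale. The maximal inequality gives
$$\Pr\Big(\sup_kQ_k>\tau\ \Big|\ \mathcal F_m\Big)\le K_\tau\tau^{-p}\sum_{i>m}h_i^p\to0 .$$

*Case $(\mathrm A_\infty)$.* If $\lambda>0$ and $\lambda g_k$ is below a suitable constant, then
$$E_{k-1}\exp(\lambda X_k)\le1-\lambda g_k\tau/2+K\lambda^2g_k^2 .$$
For $l>m$, put $\bar\mu_l=\sup_{k\ge l}\mu_k$ and $\lambda=c\tau/\bar\mu_l$. For small $c$, the right side is at most $1$ for all $k\ge l$. Consequently
$$\Pr\Big(\sup_{t\ge l}\sum_{k=l}^tX_k>\tau\ \Big|\ \mathcal F_m\Big)\le\exp(-c\tau^2/\bar\mu_l).$$
Since $\bar\mu_l\log l\to0$, these bounds are summable in $l$, which proves part 1. Summing only over $m<l\le n$ proves part 2. ∎

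**Proof of Theorem 1.**
*Almost sure convergence.* The variables $\Delta_{m,\infty}$ are nonincreasing in $m$, so by Lemma 4 they tend to zero almost surely. If $m\ge m_0$ and $K_1\Delta_{m,\infty}\le1/2$, then (10) gives $1+|e^n|\le S_m+S_{n-1}/2$ for $n>m$. By induction,
$$K_1\Delta_{m,\infty}\le\tfrac12\quad\Longrightarrow\quad S_\infty\le2S_m. \tag{17}$$
Thus $S_\infty<\infty$ almost surely, and (10) yields
$$\sup_{n>m}|e^n-\Pi_{n,m}e^m|\to0\qquad(m\to\infty).$$

By Lemma 2, each sequence $(\Pi_{n,m}e^m)_n$ converges to a vector orthogonal to all $v_j$ with $\sum_kg_{kj}=\infty$. Hence $e^n$ is a Cauchy sequence, and its limit $e^\infty$ has the same orthogonality property. It follows that
$$\sum_k(e^\infty)^TH_ke^\infty=\sum_j\sum_kg_{kj}(v_j^Te^\infty)^2<\infty,$$
which is (12).

*Convergence in $L^p$.* By dominated convergence, it suffices to show $ES_\infty^p<\infty$. By (5) and (6), $ES_m^p<\infty$ for each finite $m$. For $n>m_0$ we also have $S_n\le S_{n-1}(1+Y_n)$, where $Y_n=c_0h_n\zeta_n$. Moreover,
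$$E_{n-1}\big[Y_n^p\mathbf 1\{Y_n>1\}\big]\le q_n,$$
where $q_n=Kh_n^p$ under $(\mathrm A_p)$ and $q_n=K\exp(-c/h_n)$ under $(\mathrm A_\infty)$. In both cases $\sum q_n<\infty$.

Let $T_0=m\ge m_0$ and $T_{i+1}=\inf\{n>T_i:S_n>2S_{T_i}\}$. Apply (17) and Lemma 4, with $\tau=1/(2K_1)$, on each event $\{T_i=t\}$. This gives $\Pr(T_{i+1}<\infty\mid\mathcal F_{T_i})\le\varepsilon_m$ on $\{T_i<\infty\}$. On that event,
$$S_{T_{i+1}}^p\mathbf 1\{T_{i+1}<\infty\}\le4^pS_{T_i}^p\Big(\mathbf 1\{T_{i+1}<\infty\}+\sum_{n>T_i}Y_n^p\mathbf 1\{Y_n>1\}\Big).$$
Choose $m$ with $4^p(\varepsilon_m+\sum_{n>m}q_n)\le1/2$. Then $E[S_{T_i}^p;T_i<\infty]\le2^{-i}ES_m^p$. Since $S_\infty\le2S_{T_i}$ for the last finite $T_i$, we obtain $ES_\infty^p\le2^{p+1}ES_m^p$. This proves parts 1 and 2.

*Part 3.* Let $h=\sup_{k>m}h_k\le1$. In
$$e^n=\Pi_{n,m}e^m+\sum_{m<k\le n}\Pi_{n,k}H_k\xi_k,$$
the terms are orthogonal in $L^2$, because the matrices are deterministic. From $H_k^2\preceq h\,(I-(I-H_k)^2)$ we get, in the Frobenius norm,
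$$\|\Pi_{n,k}H_k\|_F^2\le h\big(\|\Pi_{n,k}\|_F^2-\|\Pi_{n,k-1}\|_F^2\big).$$
Telescoping and (6) give
$$E|e^n|^2\le E|\Pi_{n,m}e^m|^2+Kh\big(1+\max_{k<n}E|e^k|^2\big).$$
Taking $m$ with $Kh\le1/2$ shows that $E|e^n|^2$ is bounded. By (3), the $v_j$ with $\sum_kg_{kj}=\infty$ span $\mathbb R^M$, so Lemma 2 gives $\Pi_{n,m}\to0$ as $n\to\infty$. Now let $n\to\infty$ and then $m\to\infty$. ∎

**Proof of Theorem 2.**
Let $n$ be large and $m=\lfloor n/2\rfloor$. By (13), $\|\Pi_{n,m}\|\le1/n$. Put $\tau_n=K_2(\mu_n\log n)^{1/2}$, with $K_2$ so large that (11) gives $\Pr(\Delta_{m,n}>\tau_n)\le n^{-2}$. Outside this event, (10) yields
$$|e^n|\le S_\infty(n^{-1}+K_1\tau_n).$$
The Borel–Cantelli lemma gives the almost sure bound. The proof of Theorem 1 shows $ES_\infty^4<\infty$, so the Cauchy–Schwarz inequality gives
$$E|e^n|^2\le(n^{-1}+K_1\tau_n)^2ES_\infty^2+n^{-1}(ES_\infty^4)^{1/2}=O(\mu_n\log n).\qquad∎$$

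**Proof of Lemma 5.**
*Part 1.* Assume that the kernel of every matrix in the closure of $\mathcal G$ is admissible. We construct a finite dictionary.

In (14), $|PGx|$ is the distance from $Gx$ to $V^\perp$. An invertible congruence $G\mapsto TGT^T$ replaces $V$, $V^\perp$ and $Gx$ by $T^{-T}V$, $TV^\perp$ and $TGx$. It therefore preserves our assumption. So we may replace $\mathcal G$ by $B^{1/2}\mathcal PB^{1/2}$, whose members have the form $G=(I+\gamma C')^{-1}$ with $C'=B^{-1/2}CB^{-1/2}$.

Write $G=U\operatorname{diag}(\lambda_1,\dots,\lambda_M)U^T$, with $U$ orthogonal and $1\ge\lambda_1\ge\dots\ge\lambda_M>0$. Call $(U,\varrho)$, where $\varrho_i=\lambda_{i+1}/\lambda_i$, spectral data of $G$. The closure $\mathcal Z$ of the set of all spectral data is compact. It is enough to show that each point of $\mathcal Z$ has a neighborhood such that the matrices with data in it have a finite dictionary.

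Fix $(U^*,\varrho^*)\in\mathcal Z$ and use the columns of $U^*$ as the coordinate basis. Divide $\{1,\dots,M\}$ into consecutive blocks by cutting after each $i$ with $\varrho_i^*=0$. Consider any sequence of matrices $G$ whose data tend to $(U^*,\varrho^*)$.

Let a block begin at $i+1$. Let $P$ project onto the last $M-i$ coordinates, and let $Q$ project onto the span of the first $i$ columns of $U$. Then $\|PQ\|\to0$.

The range of $P$ is admissible. This is trivial for $i=0$. For $i\ge1$, put $t=(\lambda_i\lambda_{i+1})^{1/2}\le1$. The matrix $(I+t\gamma C')^{-1}$ belongs to the family, has the same eigenvectors as $G$, and has eigenvalues $\lambda_l/(\lambda_l+t(1-\lambda_l))$. These lie in $[1/(1+\sqrt{\varrho_i}),1]$ for $l\le i$ and in $[0,\sqrt{\varrho_i}]$ for $l>i$. So these matrices tend to $I-P$, whose kernel is the range of $P$.

Thus $\|GP\|\le\chi\|PGP\|$, with $\chi$ independent of the sequence. In the identity
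$$PGP=P(I-Q)GP+PQGP,$$
the first term has norm at most $\lambda_{i+1}$, and the second is $o(\|PGP\|)$. Therefore $\|GP\|\le2\chi\lambda_{i+1}$ eventually. Since $U\to I$, we also get
$$PGP=\operatorname{diag}(0,\dots,0,\lambda_{i+1},\dots,\lambda_M)+o(\lambda_{i+1}).$$

For $j$ in the block, $\lambda_j/\lambda_{i+1}$ has a positive limit determined by $\varrho^*$. Applying this to every block, we find $K\ge1$, independent of the sequence, such that for every $j$:

- $G_{jj}=(1+o(1))\lambda_j$;
- $G_{lj}=o(\lambda_j)$ for $l\ne j$ in the block of $j$;
- $|G_{lj}|\le K\lambda_j$ eventually, for all $l$.

If $l$ lies in a later block than $j$, symmetry gives $|G_{lj}|\le K\lambda_l=o(\lambda_j)$.

Let $T$ be diagonal, with entry $(2MK)^s$ on the $s$th block. In row $j$ of $TGT$, the diagonal entry is $(1+o(1))T_{jj}^2\lambda_j$. The absolute values of the other entries sum to at most $(\frac12+o(1))T_{jj}^2\lambda_j$. Hence $TGT$ is eventually diagonally dominant.

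Since $T$ does not depend on the sequence, $TGT$ is diagonally dominant for all $G$ with data in some neighborhood of $(U^*,\varrho^*)$. By Section III-B, these $G$ have a finite dictionary. Compactness and Lemma 1 now give a finite dictionary for $\mathcal C$, a contradiction.

*Part 2.* Let $\mathcal S\subset V$ be the closure of the set of points reachable from $0$ by moves of the form (15). It is invariant under these moves. Suppose that it lies in the ball of radius $\rho$.

Given $x\in V$, let $s$ maximize $x^Ts$ over $\mathcal S$. For $G\in\mathcal G$ and $y\in V^\perp$ with $|y|\le1$, the function $t\mapsto x^T\exp(-tG)(s+y)$ on $[0,\infty)$ is largest at $t=0$. Hence $x^TG(s+y)\ge0$. Minimizing over $y$ gives
$$|(I-P)Gx|\le s^TGx\le\rho|PGx|.$$
This makes $V$ admissible, a contradiction. So $\mathcal S$ is unbounded. Take a path that leaves the ball of radius $L$, and stop it at its first exit. ∎

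**Proof of Lemma 6.**
Take $G_*$, $V$ and the path from Lemma 5, and write $P^\perp=I-P$. Since $V\ne\mathbb R^M$, the matrix $G_*$ has a smallest positive eigenvalue $\lambda_*$. Shift time so that $m=0$. For the construction, set $\mu_k=\mu$ when $k>n$.

Put $\omega=(\mu\delta^2)^{1/4}$, so that $\omega=o(\delta)$ and $\omega^2/\mu\to\infty$. Constants implied by $O(\cdot)$ may depend on $L$. The named constants do not.

*Step 1: an auxiliary process.* Let
$$z^0=e^0\mathbf 1\{|e^0|\le\omega\},\qquad z^k=z^{k-1}-\mu_kG_k(z^{k-1}-\tilde\xi_k).$$
Here $\tilde\xi_k$ is defined like $\xi_k$, from the same samples, but with $e^{k-1}$ replaced by the projection of $z^{k-1}$ onto the ball of radius $4$. For this process we allow $G_k=G_*$. Note that $z^0=e^0$ with probability tending to one.

By regularity, $\tilde\xi_k$ is conditionally centered, $|\tilde\xi_k|\le\sigma_1$, and its conditional covariance satisfies $\Sigma_k\succeq\sigma_2I$, for constants $\sigma_1,\sigma_2>0$.

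We use the following estimate, also under changed measures. Suppose that $G_k=G$ for $s<k\le t$, and that $\tilde\xi_k$ has a constant conditional mean $w$ there. Put $W=\prod_{s<k\le t}(I-\mu_kG)$. Then
$$\Pr\big(|z^t-Wz^s-(I-W)w|>x\mid\mathcal F_s\big)\le2M\exp(-c_3x^2/\mu). \tag{18}$$
Indeed, along each eigenvector of $G$, the difference is a weighted sum of martingale differences bounded by $2\sigma_1$. The weights are nonnegative, are at most $\mu\|G\|$, and have sum at most $1$. So the Azuma–Hoeffding inequality applies. The constant $c_3$ is uniform because $\mathcal G$ is bounded. By conditioning, $s$ may be a stopping time, and $t$ and $w$ may be $\mathcal F_s$-measurable.

*Step 2: the rule.* Round $i$, for $i=1,\dots,R$, has two phases.

In the *waiting phase* we use $G_*$, in consecutive trials. A trial consists of $\lceil2\log(1/\mu)/(\lambda_*\mu)\rceil$ steps followed by $\lceil1/\mu\rceil$ steps. The phase ends with the first trial after which $|P^\perp z-\delta y_i|\le3\omega$.

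In the *transfer phase* we use $G^{(i)}$ until the sum of the step sizes in this phase first reaches $t_i$.

After round $R$ we use $G_*$. Within a phase, each coordinate of $z$ in an eigenbasis is a convex combination of its initial value and of noise coordinates. As there are $2R+1$ phases, $|z^k|=O(1)$ deterministically.

*Step 3: the waiting time.* Over the first part of a trial, $W$ has norm at most $\mu$ on $V^\perp$. By (18), for small $\mu$ this part ends with $|P^\perp z|\le2\omega$, with conditional probability at least $1/2$.

Condition on such an outcome. Over the second part, $W$ has norm at most $\exp(-\lambda_*/2)$ on $V^\perp$. So there is $w\in V^\perp$ with
$$(I-W)w=\delta y_i,\qquad |w|\le c_2\delta,\qquad c_2=(1-\exp(-\lambda_*/2))^{-1}.$$
Change the measure on these $\lceil1/\mu\rceil$ steps by the density
$$Z=\prod_k\big(1+w^T\Sigma_k^{-1}\tilde\xi_k\big).$$
The factors have conditional mean one, and they are positive if $L_0>c_2\sigma_1/\sigma_2$. Under the new measure, $\tilde\xi_k$ has conditional mean $w$. By (18), the trial then succeeds with probability at least $1/2$.

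Each factor has conditional second moment $1+w^T\Sigma_k^{-1}w$. Hence $EZ^2\le\exp(c_1\delta^2/\mu)$, with $c_1=2c_2^2/\sigma_2$. By the Cauchy–Schwarz inequality, the success probability under the original measure is at least $\frac14\exp(-c_1\delta^2/\mu)$.

Every trial therefore succeeds with conditional probability at least $\frac18\exp(-c_1\delta^2/\mu)$. The expected duration of all $R$ rounds is
$$O\big(\mu^{-1}\log(1/\mu)\exp(c_1\delta^2/\mu)\big)=o(n).$$
So the rounds are complete by time $n$ with probability tending to one.

*Step 4: following the path.* The matrix $G_*$ leaves $Pz$ unchanged. In a transfer phase, $W=\exp(-t_iG^{(i)})+O(\mu)$. Apply (18) with $w=0$ and $x=\omega$ to the $R$ transfer phases. By induction, with probability tending to one, $Pz=\delta x_i+O(\omega)$ after each round $i$. On the same event, every phase starts at a point of norm at most $\delta(L+1)+O(\omega)\le3$. If the rounds are also complete by time $n$, then
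$$|z^n|\ge L\delta-O(\omega).$$

Next apply (18) with $w=0$ and $x=1$ to each phase, continued with the same matrix for $n$ steps. A union bound shows that $|z^k|\le4$ for all $k\le n$, apart from a further event of probability at most $2M(2R+1)n\exp(-c_3/\mu)$. By (16), this tends to zero if $L_0^2\ge2c_1/c_3$. On the remaining event, the projection in the definition of $\tilde\xi_k$ is never active.

*Step 5: removing $G_*$.* The sequence $G_k$ constructed from $z$ is predictable. Run the true iteration with this sequence, replacing $G_*$ by a fixed $G'\in\mathcal G$. This is a rule of the form (2), with finitely many values.

On the intersection of the events above, $e^k$ and $z^k$ have the same initial value and solve the same recursion, except for this replacement. For fixed $\mu$, the horizon $n$ is finite, and the samples and this initial value are bounded. By uniform continuity, $|e^n-z^n|\le\omega$ on this event if $G'$ is close enough to $G_*$. Since $\omega=o(\delta)$, the lemma follows. ∎

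**Proof of Theorem 3.**
Lemma 1 and Theorems 1 and 2 show that (i) implies (ii) and (iv). Clearly (ii) implies (iii). Suppose now that (i) fails.

We construct rules in stages, indexed by the integers $L\ge\max(L_0,2)$. Outside the intervals governed by Lemma 6 we take $\gamma_k=0$. At these times, (5) and (6) give, for small $\mu_k$,
$$E|e^k|^2\le(1-c\mu_k)E|e^{k-1}|^2+K\mu_k^2. \tag{19}$$

*Failure of (iii).* In stage $L$, use a constant step $\mu$. First take $\lceil\mu^{-2}\rceil$ steps with $\gamma_k=0$. By (19), the mean-square error is then $O(\mu)$ as $\mu\to0$. Next apply Lemma 6 with $\delta=1/L$.

If $k_L$ is the last time of the stage, (16) shows that $\mu\log k_L\to c_1/L^2$ as $\mu\to0$. Choose $\mu\le1$, smaller than all earlier steps, such that
$$\mu\log k_L\le2c_1/L^2,\qquad \Pr(|e^{k_L}|\ge1/2)\ge1-1/L .$$
The resulting steps are nonincreasing and satisfy $\mu_k\log k\to0$. Each stage contributes at least $1/\|B\|$ to the sum (4). Yet $e^k$ does not tend to zero in probability.

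*Failure of (iv).* Let $\mu_k=k^{-\alpha}$. In stage $L$, keep $\gamma_k=0$ until a time $m$. Since $\mu_{k-1}-\mu_k=o(\mu_k^2)$, induction in (19) gives $E|e^m|^2=O(\mu_m)$ as $m\to\infty$. Put
$$\mu=\mu_m,\qquad \delta^2=\frac{1-\alpha}{2c_1}\,\mu\log m .$$
Then $\delta\to0$, $\delta^2/\mu\to\infty$, and $n=O(m^{(1+\alpha)/2}\log^2m)=o(m)$. So Lemma 6 applies.

Choose $m$ at least twice the last time of the previous stage, and so large that $n\le m/L$ and the probability in Lemma 6 exceeds $1/2$. At $k=m+n$ we get
$$E|e^k|^2\ge L^2\delta^2/8\ge cL^2\mu_k\log k,$$
with $c$ independent of $L$. Only $o(k)$ of the first $k$ steps are governed by Lemma 6. Hence $\sum_{k/2<i\le k}\lambda_{\min}(H_i)\ge ck^{1-\alpha}$ for large $k$, and (13) holds. Thus (iv) fails. ∎

**Proof of Proposition 1.**
The Sherman–Morrison formula gives $a_k^T\Psi_ka_k\le1/\gamma_k$. Since $A^{1/2}e^{k-1}$ is parallel to $a_k$,
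$$(e^{k-1})^TH_ke^{k-1}\le\|A\|(\mu_k/\gamma_k)|e^{k-1}|^2 .$$
Testing $B+\gamma_kC_k$ on a vector orthogonal to $a_k$ shows that $\|\Psi_k\|\ge1/\|B\|$. By regularity, $E_{k-1}|H_k\xi_k|^2\ge c\mu_k^2$. Thus
$$E|e^k|^2\ge(1-q_k)E|e^{k-1}|^2+c\mu_k^2,\qquad q_k=2\|A\|\mu_k/\gamma_k. \tag{20}$$

For part 1, let $s_k=1+\sum_{i\le k}\mu_i^2$ and $\gamma_k=s_k/\mu_k$. By the Abel–Dini theorem, $\sum\mu_k^2/s_k=\infty$. Hence $\sum q_k=\infty$, and (4) holds because $\lambda_{\min}(\Psi_k)\ge1/(\|B\|+\gamma_k)$. Since $q_k\to0$ and $\mu_k^2/q_k\to\infty$, (20) forces $E|e^k|^2\to\infty$.

For part 2, iterate (20) over the last $\lfloor k^{\alpha+\nu}\rfloor$ steps up to time $k$. For large $k$, the product of the factors $1-q_i$ over these steps is bounded below. Each step therefore contributes at least $ck^{-2\alpha}$. ∎

**Proof of Proposition 2.**
*Parts 1 and 2.* Take $\Omega_k=0$ and independent symmetric $\theta^k$ with
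$$\sum_k\Pr(\mu_k|\theta^k|\ge1)=\infty. \tag{21}$$
In part 1, let $|\theta^k|=1/\mu_k$ with probability $\mu_k^p$, and $\theta^k=0$ otherwise. In part 2, choose $\varepsilon>0$ such that $\mu_n\log n\ge\varepsilon$ infinitely often, and let $\Pr(|\theta^k|\ge t)=\exp(-\varepsilon t/2)$. For those $n$, the $n$th partial sum in (21) is at least $\sqrt n$.

Divide time into deterministic intervals of two alternating kinds. On those of the first kind, take $\gamma_k=0$ and let the steps sum to at least $1$. This ensures (4).

By (21), each interval of the second kind can be made so long that $\mu_k|\theta^k|\ge1$ occurs in it with probability at least $3/4$. On such an interval, use $\gamma_k=0$ until $|e|\ge1/2$. This happens no later than the first occurrence. For the rest of the interval, use a weight so large that $|e|$ falls below $1/4$ with probability at most $1/4$. At the end of each such interval, $\Pr(|e^k|\ge1/4)\ge1/2$.

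*Part 3.* In the proof of Lemma 6, use a single waiting phase with the matrix $1$, the kernel $\{0\}$ and $y_1=1$. Afterwards use the matrix $0$, which lies in the closure of $\mathcal G$. The same steps give $\Pr(|e^{m+n}|\ge\delta/2)\to1$. The construction used for (iv) in Theorem 3 then gives $E|e^k|^2\ge c\mu_k\log k$ infinitely often.

*Part 4.* If (3) fails, some unit vector $x$ has $\sum x^TH_kx<\infty$. For each $j$, either $v_j^Tx=0$ or $\sum_kg_{kj}<\infty$. Hence $\sum|H_kx|<\infty$. For large $m$ and all $n>m$,
$$x^T\Pi_{n,m}x=1-\sum_{m<k\le n}x^TH_k\Pi_{k-1,m}x\ge\tfrac12 .$$
With $e^0=\Pi_{m,0}^{-1}x$, we get $Ee^n=\Pi_{n,m}x\not\to0$. ∎
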